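# SOURCE IDENTIFICATION AGAINST A REAL-TIME ADVERSARY: MARKOV AND GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the source identification game for sources with memory, when the analyst is unrestricted and the adversary must release each letter before seeing the next one. For finite-alphabet, first-order Markov sources with positive transition probabilities, we find a Nash equilibrium and its payoff. We also characterize the security margin, the distortion beyond which the adversary is undetectable. For every such pair of binary sources in which the attacked source has memory, the margin under Hamming distortion is attained by a clipped linear recursion with four thresholds. For symmetric binary sources there is a sharp dichotomy: inside an explicit region transition counts attain the margin, and outside it no block counts of any fixed length do. For stationary Gaussian sources with continuous positive spectra and squared error, we determine the margin for every finite look-ahead.

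## 1. INTRODUCTION

Barni [1] introduced the source identification game to find out where the race between forensics and anti-forensics ends. He solved it for memoryless sources and an analyst confined to the histogram, and named Markov and continuous sources as the next targets. The memoryless theory is now well developed [2, 3, 4]. In particular, the adversary wins once its distortion exceeds a security margin, which equals a transport cost [3]. With memory, the corresponding cost is Ornstein's $\bar d$-distance [5]. As far as we know, no general formula for it is available even for two-state chains [6].

In this paper we remove the restriction on the analyst and place an operational one on the adversary: it must work in real time, as a forger of live audio, video or sensor data does. For memoryless sources this leaves the payoff of [1] unchanged. For Markov sources with positive transitions, it adds a directed-information term to the payoff (Theorem 1) and turns the margin into a control problem (Theorem 2). We solve that problem for all binary pairs under Hamming distortion (Theorem 3).

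The solution lets us test the suggestion in [1] that Markov sources be handled through Markov types. For symmetric binary sources we find exactly when this attains the margin. When it does not, no fixed order is enough (Theorem 4). We then find the margin for Gaussian sources with continuous positive spectra (Theorem 5).

Our couplings are the causal transport plans of [7, 8], and the use of martingale multipliers to express causality comes from that theory. The dynamic and linear programs known for Markov chains [9, 10] concern couplings that are causal in both directions. An adversary is bound in one direction only, and we shall see that the values differ. Causal Gaussian filtering with a prescribed output law was studied for state-space models in [11]. The threshold argument of Section 3.3 has its origin in the cash-balance problem [12].

## 2. NOTATION AND DEFINITIONS

Until Section 3.5, $X$ and $Y$ are stationary first-order Markov sources on a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Their laws are $P_X$ and $P_Y$, and their transition matrices $P$ and $Q$ have positive entries. We write $(Qh)(y)=\sum_{y'}Q(y,y')h(y')$. The distortion $d\ge0$ is finite and additive over letters, with $d(a,a)=0$. Logarithms are natural.

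Let $\hat P_{z^n}$ be the stationary law obtained by repeating $z^n$ periodically and shifting it uniformly at random. Its $k$-letter marginal is the *$k$-type* of $z^n$. For a stationary law $R$ and $k\ge2$, set

$$\mathcal D_k(R)=-H_R(Z_k|Z^{k-1})-E_R\log P(Z_{k-1},Z_k).$$

This is a continuous convex function of the $k$-letter marginal. It increases with $k$ to the divergence rate $\mathcal D(R\|P_X)$. For fixed $k$, the class $T$ of sequences with the same $k$-type as $z^n$ satisfies, uniformly in $z^n$ [13],

$$\log P_X(T)=-n\mathcal D_k(\hat P_{z^n})+O(\log n).\tag{1}$$

### 2.1. Causal couplings

Let $\pi$ be any stationary law of a pair process $(Y_t,Z_t)$, with marginals $\pi_Y$ and $\pi_Z$. Set

$$J_j(\pi)=-H_\pi(Y_1|Y_{1-j}^0,Z_{1-j}^0)-E_\pi\log Q(Y_0,Y_1).$$

This is a continuous convex function of the law of $j+1$ consecutive pairs. It increases with $j$ to

$$J(\pi)=\mathcal D(\pi_Y\|P_Y)+I_\pi(Y_1;Z_{-\infty}^0\,|\,Y_{-\infty}^0).\tag{2}$$

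The last term is the rate of directed information [14] from the past of $Z$ to $Y$. We call $\pi$ *causal* if the law of $Y_1$ given $(Y_{-\infty}^0,Z_{-\infty}^0)$ is $Q(Y_0,\cdot)$, that is, if $J(\pi)=0$. Causality is preserved under weak limits.

## 3. SOURCE IDENTIFICATION IN REAL TIME

The forensic analyst (FA) must decide whether a sequence was emitted by $X$. The adversary (AD) receives $Y^n$ and tries to pass it off as an output of $X$.

A *real-time rule* computes $Z_t$ from $Y^t$ and private randomness independent of $Y$. Equivalently, the joint law has the form

$$P_Y(y^n)\prod_{t=1}^n f_t(z_t|y^t,z^{t-1}).\tag{3}$$

An *attack* is a sequence of such rules, one for each $n$, with $d(Y^n,Z^n)\le nD$ surely. Any rule becomes an attack by *truncation*: from the first step that would exceed the budget, copy the input.

**Definition 1.** *Let $\lambda,D>0$. In the zero-sum game $SI_{rt}$, the FA chooses acceptance regions $\Lambda_0\subseteq\mathcal X^n$, one for each $n$, such that $P_{fp}=P_X(\Lambda_0^c)$ satisfies*

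$$\varepsilon_{fp}:=\liminf_n-\tfrac1n\log P_{fp}\ge\lambda .$$

*The AD chooses an attack $f$. The payoff of the FA is the exponent of $P_{fn}(\Lambda_0,f)=\Pr(Z^n\in\Lambda_0)$.*

**Definition 2.** *The FA wins at $D$ if, for some acceptance regions, both $P_{fp}$ and $\sup_fP_{fn}$ decay exponentially. The AD is undetectable at $D$ if, for some attack, the total variation distance between the laws of $Z^n$ and $X^n$ tends to zero. A number $M$ is the security margin if the FA wins at every $D<M$ and the AD is undetectable at every $D>M$.*

An FA has *order $k$* if its decision depends only on the $k$-type.

### 3.1. Equilibrium point and payoff

Define

$$\varepsilon^*=\min\{J(\pi):\ \mathcal D(\pi_Z\|P_X)\le\lambda,\ E_\pi d(Y_0,Z_0)\le D\},\tag{4}$$

where $\pi$ ranges over stationary laws. The diagonal law, under which $Y=Z\sim P_X$, is strictly feasible. The minimum exists by compactness and lower semicontinuity.

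**Lemma 1.** *Let $k_n=2+\lfloor\log n/(2\log|\mathcal X|)\rfloor$ and $\Lambda_0^*=\{z^n:\mathcal D_{k_n}(\hat P_{z^n})\le\lambda\}$. Then $\varepsilon_{fp}\ge\lambda$, and every attack $f$ satisfies*

$$\liminf_n-\tfrac1n\log P_{fn}(\Lambda_0^*,f)\ge\varepsilon^*.$$

*Proof.* Write $k=k_n$ and fix a $k$-type with conditional entropy $H$. Its transition probabilities, multiplied cyclically along any sequence of that type, give $e^{-nH}$. For a fixed initial context these products sum to at most one, so the class has at most $|\mathcal X|^ke^{nH}$ elements. Its probability is therefore at most $|\mathcal X|^ke^{-n\mathcal D_k}/\min P$. There are at most $(n+1)^{|\mathcal X|^k}=e^{o(n)}$ classes, which proves the first claim.

For the second, pass to a subsequence realizing the lower limit, which we may assume finite. Let $\pi_n$ be the law (3) conditioned on $Z^n\in\Lambda_0^*$. Its divergence from (3) equals $-\log P_{fn}$. Apply the chain rule and discard the terms involving $f_t$. For any $j\ge1$ this gives

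$$-\log P_{fn}\ge\sum_{t>j}\big[-H_{\pi_n}(Y_t|Y^{t-1},Z^{t-1})-E_{\pi_n}\log Q(Y_{t-1},Y_t)\big].$$

Each term is at least $J_j$ evaluated at the law of the pairs at times $t-j,\dots,t$. By convexity, the sum is at least $n-j$ times $J_j$ evaluated at the average of these laws.

Make $\pi_n$ stationary by periodic repetition and a uniform shift, and let $\pi$ be a weak limit point. The exponent is at least $J_j(\pi)$ for every $j$, hence at least $J(\pi)$. The budget gives $E_\pi d\le D$. Every accepted sequence has $\mathcal D_j\le\lambda$ once $k_n\ge j$, so convexity and continuity give $\mathcal D_j(\pi_Z)\le\lambda$ for all $j\ge2$. Thus $\pi$ is feasible in (4). □

**Lemma 2.** *There is an attack $f^*$ such that every strategy $\Lambda_0$ of the FA satisfies*

$$\limsup_n-\tfrac1n\log P_{fn}(\Lambda_0,f^*)\le\varepsilon^*.$$

*Proof.* Fix $\eta>0$. Mixing a minimizer of (4) with the diagonal law gives a strictly feasible $\pi$ with $J(\pi)<\varepsilon^*+\eta$. Let $\tilde\pi$ concatenate independent $m$-blocks drawn from $\pi$. Take $f_t=\tilde\pi(z_t|y^t,z^{t-1})$, defined arbitrarily on null histories.

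The likelihood ratio of $\tilde\pi$ to (3) is

$$A_n=\prod_t\tilde\pi(y_t|y^{t-1},z^{t-1})\Big/P_Y(y^n).$$

Put $B_n=\tilde\pi(z^n)/P_X(z^n)$. Under $\tilde\pi$, the law of large numbers shows that $\frac1n\log A_n$ and $\frac1n\log B_n$ converge to constants. Since $P$ and $Q$ are positive, the block junctions contribute $O(1/m)$. The two constants therefore tend to $J(\pi)$ and $\mathcal D(\pi_Z\|P_X)$ as $m\to\infty$.

Hence, for a large fixed $m$ and some $\lambda'<\lambda$, the event

$$\mathcal E=\{A_n\le e^{n(\varepsilon^*+\eta)},\ B_n\le e^{n\lambda'},\ d(y^n,z^n)\le nD\}$$

has $\tilde\pi$-probability tending to one. Moreover,

$$\tilde\pi(\mathcal E\cap\{z^n\notin\Lambda_0\})\le e^{n\lambda'}P_{fp}\to0.$$

Truncation does not act on $\mathcal E$, so the truncated rule has $P_{fn}\ge(1-o(1))e^{-n(\varepsilon^*+\eta)}$. This rule does not depend on $\Lambda_0$. Let $f^*$ use the rule for $\eta=1/i$ with probability $2^{-i}$, for $i\ge1$. □

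Together the two lemmas prove the following.

**Theorem 1.** *The profile $(\Lambda_0^*,f^*)$ is a Nash equilibrium of $SI_{rt}$, whether the payoff is defined by a lower or an upper limit. At this profile the limit exists and equals $\varepsilon^*$.*

As in [1], the strategy of the FA does not depend on $Y$, $d$ or $D$. For memoryless sources, replacing $\pi$ by the product of its one-pair marginals increases none of the quantities in (4). The directed information then vanishes, and (4) reduces to the payoff of [1, 2].

### 3.2. The security margin

The FA can certify distortion from the received sequence alone, because the AD cannot predict the innovations of $Y$.

**Lemma 3.** *For $t\ge0$, let $h_t:\mathcal X\to\mathbb R$ be uniformly bounded functions, with $h_t$ determined by $z^t$. Put*

$$c_t=\min_y\big[d(y,z_t)+(Qh_t)(y)-h_{t-1}(y)\big].\tag{5}$$

*Under any real-time rule,*

$$\sum_{t=1}^nc_t\le d(Y^n,Z^n)+N_n+O(1),$$

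*where $N_n$ is a sum of martingale differences. The bounds on these differences and on the $O(1)$ term do not depend on the rule.*

*Proof.* Take $y=Y_t$ in (5) and sum. This gives the claim with $N_n=\sum_{t<n}[(Qh_t)(Y_t)-h_t(Y_{t+1})]$. By (3), the $t$-th term has mean zero given $(Y^t,Z^t)$. □

Fix $k\ge2$. For $s\in\mathcal X^{k-1}$ and $z\in\mathcal X$, let $s*z$ denote the last $k-1$ letters of $sz$. Let $M_k$ be the minimum of $\sum r(s,y,z)d(y,z)$ over $r\ge0$, subject to

$$\sum_yr(s,y,z)=P_X(sz),\qquad \sum_zr(s',y',z)=\sum_{s,y,z:\ s*z=s'}r(s,y,z)Q(y,y').\tag{6}$$

The product $P_X(sz)P_Y(y)$ is feasible. Linear programming duality, applied to the second set of constraints, gives

$$M_k=\max_{(h_s)}\ \sum_{s,z}P_X(sz)\min_y\big[d(y,z)+(Qh_{s*z})(y)-h_s(y)\big].\tag{7}$$

**Lemma 4.** *If $D<M_k$, an FA of order $k$ wins. If $D>M_k$, there is an attack for which $P_{fn}\to1$ against every FA of order $k$ with $\varepsilon_{fp}>0$.*

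*Proof.* Let $D<M_k$. Apply Lemma 3 with a maximizer of (7), indexed by the last $k-1$ letters received. Up to $O(1)$, the sum $\sum c_t$ is a function of the $k$-type. Accept when this function is at least $n(D+M_k)/2$. Under $P_X$ it concentrates exponentially around $nM_k$. Under any attack, Azuma's inequality bounds the acceptance probability exponentially.

Let $D>M_k$. Mixing a minimizer with the product law gives a strictly positive feasible $r$ of cost below $D$. Draw $Z_t$ from $r(\cdot|S_{t-1},Y_t)$, where $S_{t-1}$ holds the previous $k-1$ outputs and $S_0$ is arbitrary. By (6), $(S_{t-1},Y_t,Z_t)$ is an irreducible Markov chain with stationary law $r$.

Truncation therefore acts with vanishing probability, and $\mathcal D_k(\hat P_{Z^n})\to0$ in probability. By (1), an FA of order $k$ with $\varepsilon_{fp}>0$ eventually accepts every class on which $\mathcal D_k$ is below some fixed positive number. □

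**Theorem 2.** *The security margin exists and equals*

$$M=\min\{E_\pi d(Y_0,Z_0):\ \pi\text{ stationary and causal},\ \pi_Z=P_X\}=\sup_kM_k.\tag{8}$$

*Moreover, every real-time rule with $Z^n\sim P_X$ for all $n$ satisfies $\liminf_n\frac1nE\,d(Y^n,Z^n)\ge M$.*

*Proof.* Let $M$ denote the minimum. For any $\pi$ in (8), the law of $(Z_{2-k}^0,Y_1,Z_1)$ satisfies (6), so $M_k\le M$.

Conversely, a minimizer for $M_k$ defines a stationary chain as in Lemma 4. This chain is causal, costs $M_k$, and its output has the $k$-letter marginal of $X$. A weak limit point as $k\to\infty$ is feasible in (8) and costs at most $\sup_kM_k$. This proves the second equality. By Lemma 4, the FA wins at every $D<M$.

Now take a minimizer $\pi$. Its ergodic component is determined by the infinite past, so almost every component is causal. Since $X$ is ergodic, almost every component has $Z$-marginal $P_X$. We may therefore assume that $\pi$ is ergodic.

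With $f_t=\pi(z_t|y^t,z^{t-1})$, causality makes (3) equal to the $n$-pair marginal of $\pi$. Thus $Z^n\sim P_X$ exactly, and the per-letter distortion tends to $M$. For $D>M$ truncation acts with vanishing probability, so the AD is undetectable.

For the last claim, take expectations in Lemma 3 with a maximizer of (7), and then take the supremum over $k$. □

### 3.3. Binary Markov sources

Let $\mathcal X=\{-1,1\}$ and $d(y,z)=(1-yz)/2$. Put

$$\nu=EX_0,\quad\mu=EY_0,\quad\alpha=P(1,1)-P(-1,1),\quad\theta=Q(1,1)-Q(-1,1).$$

Then $E[Y_1-\mu|Y_0]=\theta(Y_0-\mu)$.

If $\theta=0$, then $Y_t$ is independent of $Z^{t-1}$. A maximal coupling at each step is optimal in (8), and $M=E|P(X_0,1)-P_Y(1)|$. Assume from now on that $\theta\ne0$, and define

$$\phi(v)=|v|-\mu v=\max_y\,(y-\mu)v,\qquad B=\frac{|\theta|}{1-|\theta|}.$$

A *control* is a uniformly bounded sequence of real functions $u_t(z^t)$. With it we associate

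$$w_t=u_{t-1}/\theta+z_t,\qquad v_t=w_t-u_t.\tag{9}$$

Every function on two letters can be written as $h_t(y)=u_t(y-\mu)/(2\theta)$ plus a constant. The constants telescope and can be dropped. Then (5) becomes

$$c_t=\tfrac12\big(1-\mu z_t-\phi(v_t)\big).\tag{10}$$

By (7), $M_k=\frac12(1-\mu\nu-C_k)$. Here $C_k$ is the minimum of $E\phi(v_t)$, with input $X$, over controls that are a fixed function of the last $k-1$ letters. So the FA has to keep an unstable scalar system bounded at the least cost.

For a pair of functions $V=(V_1,V_{-1})$, define

$$U_x(u)=\sum_{x'}P(x,x')V_{x'}(u/\theta+x'),\qquad (\mathcal TV)_x(w)=\min_u\,[\phi(w-u)+U_x(u)].\tag{11}$$

**Lemma 5.** *There are convex functions $V_1,V_{-1}$ and a constant $C$ with $\mathcal TV=V+C$. For these functions there are intervals $I_x\subseteq[-B,B]$ such that the point of $I_x$ nearest to $w$ attains the minimum in (11). If $\mu=\nu=0$, we can take $V_{-1}(w)=V_1(-w)$.*

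*Proof.* Consider pairs of convex functions such that $V_x-\phi$ is constant on each of $(-\infty,-B]$ and $[B,\infty)$. Such functions are 2-Lipschitz.

If $|u|\ge B$, then $|u/\theta|\ge B+1$. Hence $U_x(u)-\phi(u/\theta)$ is constant on each of the same two half-lines. Positivity of $Q$ gives, for $u\ne0$,

$$\phi(u)=\max_yE[(Y_1-\mu)u/\theta\mid Y_0=y]<\phi(u/\theta).$$

So the convex function $U_x$ is strictly steeper than $\phi$ on both half-lines. There are therefore points $a_x\le b_x$ in $[-B,B]$ with

$$-1-\mu\in\partial U_x(a_x),\qquad 1-\mu\in\partial U_x(b_x).$$

A point $u$ is a minimizer in (11) exactly when $\partial U_x(u)$ meets $\partial\phi(w-u)$. This holds for the point of $I_x=[a_x,b_x]$ nearest to $w$. It follows that $(\mathcal TV)_x-\phi$ is constant on both half-lines. As an infimal convolution of convex functions, $(\mathcal TV)_x$ is convex.

In the supremum norm,

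$$\|(\mathcal TV)_1-(\mathcal TV)_{-1}\|\le\|U_1-U_{-1}\|\le|\alpha|\,(\|V_1-V_{-1}\|+4).$$

Restrict to pairs with $V_1(0)=0$ and $\|V_1-V_{-1}\|\le4|\alpha|/(1-|\alpha|)$. They form a nonempty convex set, which is compact by the Arzelà–Ascoli theorem. The continuous map $V\mapsto\mathcal TV-(\mathcal TV)_1(0)$ preserves this set, so Schauder's theorem gives a fixed point. If $\mu=\nu=0$, the map also preserves the condition $V_{-1}(w)=V_1(-w)$, which we may then impose. □

**Theorem 3.** *Let $X$ and $Y$ be binary Markov sources with positive transition probabilities, let $\theta\ne0$, and let the distortion be Hamming. For closed intervals $I_1,I_{-1}\subseteq[-B,B]$, define the recursion*

$$u_0=0,\qquad u_t=\text{the point of }I_{z_t}\text{ nearest to }u_{t-1}/\theta+z_t.\tag{12}$$

*Let $C(I_1,I_{-1})=\limsup_n\frac1n\sum_{t\le n}E\phi(v_t)$ when the input is $X$. Then*

$$M=\tfrac12\Big(1-\mu\nu-\min_{I_1,I_{-1}}C(I_1,I_{-1})\Big).\tag{13}$$

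*The intervals of Lemma 5 attain the minimum. With them, the FA wins at every $D<M$ by accepting when*

$$\sum_{t=1}^n\big(1-\mu z_t-\phi(v_t)\big)\ge n(D+M).$$

*Proof.* For any control with input $X$, Lemma 5 gives

$$\phi(v_t)+E[V_{X_{t+1}}(w_{t+1})\mid X^t]\ge V_{X_t}(w_t)+C.\tag{14}$$

Averaging shows that every control has long-run cost at least $C$. In particular $C_k\ge C$, so Theorem 2 gives $M\le M':=\frac12(1-\mu\nu-C)$.

For (12) with the intervals of Lemma 5, equality holds in (14). Hence the minimum in (13) is $C$. Also, $\sum_t\phi(v_t)-nC$ is within $O(1)$ of a sum of bounded martingale differences.

Under $P_X$, the sum $\sum c_t$ thus concentrates exponentially around $nM'$. By Lemma 3 and Azuma's inequality, the test $\sum c_t\ge n(D+M')/2$ wins at every $D<M'$. Since no test wins above $M$, we have $M=M'$. □

The detector needs only one real register and one accumulator.

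If $X$ is a fair coin and $\mu=0$, then $V_1=V_{-1}$ is even and both intervals can be taken to be $[-b,b]$. Up to sign, the recursion restarts whenever it is clipped. The renewal-reward theorem then gives

$$M=\frac12-\min_{0\le b\le B}\frac{E|w_\tau|-b}{2E\tau},$$

where $w_0=b$, $w_t=w_{t-1}/\theta+X_t$, and $\tau$ is the first time that $|w_t|>b$.

### 3.4. When limited resources are enough

Let both binary sources be symmetric, so that $\mu=\nu=0$. Then $\alpha$ and $\theta$ are the correlations between consecutive letters of $X$ and of $Y$.

**Theorem 4.** *For symmetric binary sources with $|\alpha|<1$ and $0<\theta<1$, under Hamming distortion,*

$$M_2=\max\Big\{\frac{\theta-\alpha}{2(1+\theta)},\ \frac{\alpha-\theta}{2(1-\theta)}\Big\}.\tag{15}$$

1. *If $\theta\le\max\{\alpha,(1-\alpha)/2\}$, then $M=M_2$.*
2. *Otherwise $M_k<M$ for every finite $k$.*

*Proof.* Put $p=(1+\alpha)/2$ and $b_0=\theta/(1+\theta)$. By symmetry and convexity, replacing a control $u(s)$ by $(u(s)-u(-s))/2$ does not raise its cost. So odd controls attain $C_k$.

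For $k=2$ this means $u_t=bz_t$, which costs

$$p\,|1+b/\theta-b|+(1-p)\,|1-b/\theta-b|.$$

The minimum is at one of the two corners, $b=b_0$ or $b=-\theta/(1-\theta)$. The values there are $(1+\alpha)/(1+\theta)$ and $(1-\alpha)/(1-\theta)$. This proves (15).

*Point 1.* Let the AD set $Z_1=Y_1$. At each later step it maximally couples the law of $Y_t$ given $Z^{t-1}$ with $P(Z_{t-1},\cdot)$, and applies the resulting channel to $Y_t$. Then $Z^n\sim P_X$.

Put $m_t=Z_{t-1}E[Y_t|Z^{t-1}]$ and $\delta_t=\Pr(Y_t\ne Z_t)$. Then $m_2=\theta$, and for $t\ge2$,

$$\delta_t=\tfrac12E|m_t-\alpha|,\qquad m_{t+1}=\theta E[Y_tZ_t|Z^t],\qquad Em_{t+1}=\theta(1-2\delta_t).$$

If $\theta\le\alpha$, then always $m_t\le\alpha$. Hence $\delta_{t+1}=(\alpha-\theta)/2+\theta\delta_t$.

Suppose instead that $\alpha<\theta\le(1-\alpha)/2$ and that $m_t\in[\alpha,\theta]$. If $Z_t=Z_{t-1}$, then $Y_t=Z_t$ and $m_{t+1}=\theta$. Otherwise

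$$m_{t+1}=\theta-\frac{2\theta}{1-\alpha}(m_t-\alpha)\in[\alpha,\theta].$$

By induction $m_t\ge\alpha$ always, so $\delta_{t+1}=(\theta-\alpha)/2-\theta\delta_t$.

In both cases $\delta_t\to M_2$. Theorem 2 gives $M\le M_2$, and hence equality.

*Point 2.* Now $\theta>\alpha$ and $2\theta+\alpha>1$. Suppose that $M_k=M$. Then some odd function of the last $k-1$ letters is a control of cost $C$. Every word has positive probability, so this control gives equality in (14) on every two-sided input. That is, it always attains the minimum in (11).

Multiply $u_t$, $w_t$ and $v_t$ by $z_t$, keeping the same names, and write $V=V_1$ and $U=U_1$. Then $u_t$ depends only on the recent pattern of repetitions and changes. It minimizes $|w_t-u|+U(u)$, where

$$w_t=1+z_tz_{t-1}u_{t-1}/\theta,\qquad U(u)=pV(1+u/\theta)+(1-p)V(1-u/\theta).\tag{16}$$

The subdifferential rules for infimal convolutions and sums give

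$$\partial V(w_t)=\partial U(u_t)\cap\partial|\cdot|(v_t),\tag{17}$$

$$\theta\,\partial U(u)=p\,\partial V(1+u/\theta)-(1-p)\,\partial V(1-u/\theta).\tag{18}$$

Recall that $\partial V\subseteq[-1,1]$ everywhere.

First consider an alternating input. On it, $u_t=u$ and $v_t=v$ are constant, and $w_t=1-u/\theta$.

- If $v>0$, then (17) gives $\partial V(1-u/\theta)=\{1\}$ and $1\in\partial U(u)$. By (18), $\theta\le p-(1-p)=\alpha$.
- If $v<0$, the same argument gives $-\theta\ge-p+(1-p)=-\alpha$.

Both conclusions are false, so $v=0$ and $u=b_0$. By (17),

$$\partial V(b_0)=\partial U(b_0)\cap[-1,1]=:[\sigma_-,\sigma_+].$$

Next consider an input that is constant for $t\le0$ and changes at every $t\ge1$. Because the control has finite memory, $u_t=b_0$ for large $t$. If $t\ge1$, $u_t=b_0$ and $v_t=0$, then (16) forces $u_{t-1}=b_0$.

Going backwards, we either meet a time with $u_t=b_0$ and $v_t\ne0$, or we reach $u_0=b_0$. In the latter case $u_{-1}=b_0$ too, and $v_0=1+b_0/\theta-b_0>0$. Either way, (17) shows that $\partial U(b_0)$ contains $1$ or $-1$. Thus $\sigma_+=1$ or $\sigma_-=-1$. We exclude both, using $1-b_0/\theta=b_0$.

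Suppose $\sigma_+=1$. Convexity gives $\partial V(1+b_0/\theta)=\{1\}$, so (18) yields

$$\theta\,\partial U(b_0)=[\alpha,\ p-(1-p)\sigma_-].$$

Hence $\sigma_-\ge\alpha/\theta$ and $\theta\le p-(1-p)\alpha/\theta$. The last inequality rearranges to $(\theta-\alpha)(1-\alpha-2\theta)\ge0$, which is false.

Suppose $\sigma_-=-1$ and $\sigma_+<1$. Then $\sigma_+=\max\partial U(b_0)$. By convexity, every element of $\partial V(1+b_0/\theta)$ is at least $\sigma_+$. So (18) gives $\theta\sigma_+\ge p\sigma_++1-p$. But the affine function $p\sigma+1-p-\theta\sigma$ equals $1-\theta>0$ at $\sigma=1$ and $\theta-\alpha>0$ at $\sigma=-1$. It is therefore positive on $[-1,1]$, a contradiction. □

The recursion in (16) is unchanged if $\theta$ and all the products $z_tz_{t-1}$ change sign. So $(\alpha,\theta)$ and $(-\alpha,-\theta)$ have the same $M_k$ and $M$, and the theorem also settles $\theta<0$.

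Under point 2, a race among block-counting detectors never ends. For every $k$ there is a distortion at which one attack defeats all analysts of order $k$ with $\varepsilon_{fp}>0$, while an analyst of higher order defeats all attacks.

The loss from using transition counts can be almost total. The linear control $u_t=\theta^2w_t$ in (9), together with the Cauchy–Schwarz inequality, gives

$$C^2\le(1-\theta^2)\frac{1+\alpha\theta}{1-\alpha\theta}.$$

As $\theta\to1$ with $\alpha$ fixed, $M\to1/2$ while $M_2\to(1-\alpha)/4$. The latter is arbitrarily small for $\alpha$ near one.

Two examples separate $M$ from the transport costs studied earlier.

- Let $\alpha=0$ and $0<\theta\le1/2$. Then $M=\theta/(2+2\theta)$. In a coupling that is causal in both directions, $Z_t$ is fair given the joint past, while $Y_t$ has mean $\pm\theta$. Such a coupling costs at least $\theta/2>M$.
- Let $\alpha=-\theta$ with $\theta>0$. Then $M=\theta/(1+\theta)$. Since $P^2=Q^2$, an adversary that sees the future can keep the even letters and maximally couple each odd letter given its two neighbours. This costs $\theta/2<M$. The failure of step-by-step couplings to attain $\bar d$ goes back to Ellis [6].

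### 3.5. Gaussian sources

Let $X$ and $Y$ be real, zero-mean, stationary Gaussian sources, with continuous positive spectral densities $\Phi_X$ and $\Phi_Y$. Let $d(y,z)=(y-z)^2$. Integrals are over the circle $|\zeta|=1$ with normalized measure, so that $\sigma_X^2=\int\Phi_X$.

Let $F$ and $G$ be the minimum-phase (outer) factors, with $|F|^2=\Phi_X$, $|G|^2=\Phi_Y$ and $F(0),G(0)>0$. They have real Taylor coefficients. Both they and their reciprocals lie in $H^\infty$, the space of bounded analytic functions on the disc.

We allow the AD a look-ahead $\ell\ge0$, so that $Z_t$ may depend on $Y^{\min(t+\ell,n)}$. Attacks may be nonlinear and randomized.

**Theorem 5.** *For these sources, the security margin with look-ahead $\ell$ is*

$$M^{(\ell)}=\sigma_X^2+\sigma_Y^2-2\rho_\ell,\qquad\rho_\ell=\max_{\psi\in H^\infty,\ |\psi|\le1}\ \mathrm{Re}\int\zeta^{-\ell}\psi F\overline G.\tag{19}$$

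*Proof.* The maximum exists by weak-* compactness. Averaging $\psi(\zeta)$ with $\overline{\psi(\bar\zeta)}$ gives a maximizer with real coefficients $\psi_j$. Write $Y_t=\sum_{j\ge0}G_jW_{t-j}$, where the normalized innovations $W_t$ are independent standard Gaussians.

*The attack.* The AD computes the normalized finite-past innovations $\hat W_1,\dots,\hat W_n$ of $Y^n$. It extends them to all integers with private standard Gaussians, and forms

$$W'_t=\sum_{j\ge0}\psi_j\hat W_{t+\ell-j}+\xi_t,$$

where $\xi$ is private stationary Gaussian noise with spectrum $1-|\psi|^2$. The process $W'$ is white. Applying the lower-triangular Cholesky factor of the covariance of $X^n$ to $(W'_1,\dots,W'_n)$ gives $Z^n\sim P_X$, with look-ahead $\ell$.

Finite-past predictors converge, so $\hat W_t-W_t\to0$ in mean square. The coefficient of $\hat W_{t-j}$ in $Y_t$ therefore tends to $G_j$. These coefficient vectors all have the same norm as $(G_j)$, so they converge in norm. The same holds for the rows of the Cholesky factor and $(F_j)$. Hence $EY_tZ_t\to\rho_\ell$.

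The Gaussian vector $Y^n-Z^n$ has covariance bounded in operator norm, so $\frac1n\|Y^n-Z^n\|^2\to M^{(\ell)}$ in probability. After truncation, the AD is undetectable at every $D>M^{(\ell)}$.

*The test.* Let $D<M^{(\ell)}-10\eta$ with $\eta>0$. The duality $(L^1/H^1_0)^*=H^\infty$ [15, Ch. 8] says that $\rho_\ell$ is the $L^1$ distance from $\zeta^{-\ell}F\overline G$ to $H^1_0$. Here $H_0^1$ is the $L^1$ closure of the polynomials vanishing at zero. The multiples of these polynomials by $F$ are dense in it.

There are thus finitely many coefficients $\beta_j$, $j\ge1$, real after symmetrization, such that

$$\Gamma=G+\sum_j\beta_j\zeta^{-\ell-j}\quad\text{satisfies}\quad\int|F\Gamma|\le\rho_\ell+\eta.$$

The process $\tilde Y_t=Y_t+\sum_j\beta_jW_{t+\ell+j}$ has spectrum $|\Gamma|^2$. Put $\omega=(|\Gamma|+\delta)/|F|$, with $\delta>0$ so small that $\int\omega\Phi_X\le\rho_\ell+2\eta$. We also have $\int|\Gamma|^2/\omega\le\rho_\ell+\eta$.

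Write $\mathcal Fz=\sum_{t=1}^nz_t\zeta^t$. The FA accepts when

$$\Big|\tfrac1n\|z^n\|^2-\sigma_X^2\Big|\le\eta\qquad\text{and}\qquad\tfrac1n\int\omega|\mathcal Fz|^2\le\rho_\ell+3\eta.$$

A quadratic form of bounded operator norm in $n$ standard Gaussians is within $n\eta/2$ of its mean, outside an event of exponentially small probability. The normalized means converge by Fejér's theorem. So $P_{fp}$ decays exponentially. For the same reason, outside an exponentially unlikely event,

$$\|Y^n\|^2\ge n(\sigma_Y^2-\eta),\qquad\int|\mathcal F\tilde Y|^2/\omega\le n(\rho_\ell+2\eta).$$

Under any attack, $W_{t+\ell+j}$ is independent of the pair formed by $Z^t$ and the earlier innovations. Put $K_j=\sum_tZ_tW_{t+\ell+j}$. Then $\exp(\gamma K_j-\gamma^2\|Z^n\|^2/2)$ has mean one for every real $\gamma$. Acceptance implies $\|Z^n\|^2=O(n)$. Hence acceptance together with $|\sum_j\beta_jK_j|>n\eta$ is exponentially unlikely, uniformly over attacks.

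Outside these exceptional events, acceptance and Parseval's identity give

$$\sum_tZ_tY_t\le\sum_tZ_t\tilde Y_t+n\eta\le\tfrac12\int\omega|\mathcal FZ|^2+\tfrac12\int|\mathcal F\tilde Y|^2/\omega+n\eta\le n(\rho_\ell+4\eta).$$

This implies $\|Y^n-Z^n\|^2\ge n(M^{(\ell)}-10\eta)>nD$, which the budget forbids. So $\sup_fP_{fn}$ decays exponentially. □

For unit-variance first-order Gauss–Markov sources with correlations $\alpha$ and $\theta$, we have $G=\sqrt{1-\theta^2}/(1-\theta\zeta)$, and similarly for $F$. Cauchy's formula gives $\int\psi F\overline G=\sqrt{1-\theta^2}\,\psi(\theta)F(\theta)$. Therefore

$$M^{(0)}=2-\frac{2\sqrt{(1-\alpha^2)(1-\theta^2)}}{1-\alpha\theta}.$$

If $\theta=0$, Landau's classical argument [15, Ch. 8] handles every look-ahead. Let $S$ be the Taylor polynomial of degree $\ell$ of $(1-\alpha\zeta)^{-1/2}$. Replacing $F$ by $\sqrt{1-\alpha^2}\,S^2$ leaves the integral in (19) unchanged, so $\rho_\ell\le\sqrt{1-\alpha^2}\int|S|^2$. By the Eneström–Kakeya theorem, $S$ has no zeros in the closed disc. So $\psi=\zeta^\ell\overline S/S$ is admissible and gives equality:

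$$M^{(\ell)}=2-2\sqrt{1-\alpha^2}\,\sum_{j=0}^{\ell}\binom{2j}{j}^2\Big(\frac\alpha4\Big)^{2j}.$$

For general spectra, take $\zeta^{-\ell}\psi$ to be the Fejér mean of degree $\ell$ of $\overline FG/|FG|$. This shows that $M^{(\ell)}$ decreases to $\int(\sqrt{\Phi_X}-\sqrt{\Phi_Y})^2$, the unconstrained transport cost found in [5].

## 4. CONCLUSIONS

For Markov sources with positive transitions and a real-time adversary, the source identification game has an equilibrium with no limit on the resources of the analyst. For binary sources under Hamming distortion, and for Gaussian sources with continuous positive spectra, we have identified the margin and a detector that attains it. The binary case shows that the statistics which describe a source need not be the ones that best protect it. Two first-order chains can require unbounded block length, although a one-register recursion suffices.

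Some questions are not answered here. The payoff (4) is a variational formula, and for Gaussian sources we have determined only the margin. Our Markov results do not give the margin against an adversary that sees the whole sequence. Renewal sources, also proposed in [1], remain to be treated.
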